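\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{example}[teo]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\HH}{\mathcal H}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cdom}{\overline{\operatorname{dom}}\,}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}
\renewcommand{\labelenumi}{\textnormal{(\roman{enumi})}}
\numberwithin{equation}{section}

\title[A short proof for FRB with linesearch]{A short convergence proof for the Forward-Reflected-Backward algorithm with Linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}

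\begin{document}

\begin{abstract}
We consider the problem of finding a zero of the sum of two maximally monotone operators, one of which is continuous. Mu\~noz Garc\'ia and Rold\'an recently equipped the forward-reflected-backward (FRB) algorithm with a linesearch that needs no Lipschitz assumption. They proved weak convergence when its parameter satisfies $\theta^2+3(\theta/2)^{2/3}<1$. We give a shorter proof of their theorem. The memory term in their linesearch is exactly the distance from the iterate to a known shifted iterate. Once this is noticed, the descent estimate follows from one use of monotonicity and the triangle inequality, with no auxiliary parameter to optimize. The proof covers the larger range $\theta<1/3$, which is optimal. The same argument yields their four-operator theorem.
\end{abstract}

\maketitle

\section{Introduction}

Convex minimization, saddle-point problems, and variational inequalities can all be cast as the search for a zero of $A+B$, where $A$ is maximally monotone on a real Hilbert space and $B$ is monotone and continuous. The available splitting methods depend on the regularity of $B$. Cocoercivity permits the forward-backward algorithm \cite{BC}. Tseng's forward-backward-forward (FBF) algorithm \cite{Tseng} handles Lipschitz continuous operators and, with a linesearch, merely continuous ones. Its extensions to three and four operators appear in \cite{BD,BR}, and a primal-dual linesearch is studied in \cite{ABGR}.

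The forward-reflected-backward (FRB) algorithm of Malitsky and Tam \cite{MT} saves one of the two evaluations of $B$ made by FBF, but its original linesearch requires local Lipschitz continuity. Mu\~noz Garc\'ia and Rold\'an \cite{MR} removed this requirement by adding a memory term to the acceptance test. Their main result \cite[Theorem~4.5]{MR} gives weak convergence when the step-sizes stay away from zero or $B$ is uniformly continuous on weakly compact sets. Their proof, the only one we know of, adapts the Lyapunov function of \cite{MT}. The adapted function contains a cross term of unknown sign and a free parameter, and optimizing that parameter leads to the condition $\theta^2+3(\theta/2)^{2/3}<1$.

In this article, we prove that theorem more simply, and for every $\theta<1/3$. We shift the iterate $x_n$ by the reflection term and call the result $w_n$. For a trial point $y$, the right-hand side of the test in \cite{MR} is then $\theta$ times the middle term of
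\begin{equation}\label{eq:idea}
\|y-w_n\|\;\le\;\|y-x_n\|+\|x_n-w_n\|\;\le\;\|y-w_n\|+2\|x_n-w_n\|.
\end{equation}
At an accepted step, the upper bound shows that $\|w_n-z\|^2+2\|x_n-w_n\|^2$ decreases for every solution $z$. At a rejected step, the lower bound controls an element of $(A+B)y$.

Several ingredients are borrowed. The sequence $(w_n)_{n\in\N}$ appears in B\"ohm, Sedlmayer, Csetnek, and Bo\c{t} \cite[Section~2.3]{BSCB}, who observed that FRB is FBF with an evaluation recycled in the manner of Popov \cite{Popov}. For Lipschitz operators, this form of the method is also analyzed in \cite{Tongnoi,TranDinh}. Inequality \eqref{eq:fejer} below is the basic estimate for FBF and for the hybrid proximal extragradient method \cite{SS,Tseng}. Absorbing its error term into the Lyapunov function is the usual device for Popov-type methods. Like \cite{BD,BR,MR}, we identify weak cluster points through the last rejected step-size. Our contribution is the reading \eqref{eq:idea} of the linesearch, and the short proof and optimal constant that follow from it.

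Section~\ref{sec:pre} collects the textbook facts we use, and Section~\ref{sec:prob} states the problem. The proof is given in Section~\ref{sec:main}. Section~\ref{sec:four}, which is not needed for the main theorem, treats four operators, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $\HH$ is a real Hilbert space with inner product $\scal{\cdot}{\cdot}$. The symbols $\to$ and $\weak$ stand for strong and weak convergence. For $T\colon\HH\to2^{\HH}$, we write $\dom T$ for its domain, $\zer T=\{x\in\HH\mid 0\in Tx\}$, and $J_T=(\mathrm{Id}+T)^{-1}$. We use the following facts from \cite{BC}, in which $T$ is maximally monotone.
\begin{itemize}
\item[(F1)] For every $\gamma>0$, $J_{\gamma T}$ is single valued and defined on all of $\HH$. The set $\cdom T$ is convex, hence weakly closed \cite[Chapters~21 and~23]{BC}.
\item[(F2)] If $u_n\in Ty_n$, $y_n\weak y$, and $u_n\to0$, then $y\in\zer T$ \cite[Proposition~20.38]{BC}.
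\item[(F3)] (Opial's lemma.) Let $S\subset\HH$ be nonempty. If $(\|x_n-z\|)_{n\in\N}$ converges for every $z\in S$, and every weak sequential cluster point of $(x_n)_{n\in\N}$ lies in $S$, then $(x_n)_{n\in\N}$ converges weakly to a point of $S$ \cite[Lemma~2.47]{BC}.
\end{itemize}
Expanding the squares shows that, for all $w,w',x,z\in\HH$,
\begin{equation}\label{eq:four}
\|w'-z\|^2=\|w-z\|^2-\|x-w\|^2+\|x-w'\|^2-2\scal{w-w'}{x-z}.
\end{equation}
We also need two classical properties of resolvents (compare \cite[Lemma~3.2]{BR} and \cite[Theorem~23.48]{BC}). They are quoted without proof in \cite{MR}. Both follow from a single inequality, so we prove them here.

\begin{lem}\label{lem:res}
Let $A\colon\HH\to2^{\HH}$ be maximally monotone, let $w,q\in\HH$, and set $y(\gamma)=J_{\gamma A}(w-\gamma q)$ for $\gamma>0$. Then:
\begin{enumerate}
\item $\gamma\mapsto\|y(\gamma)-w\|/\gamma$ is nonincreasing;
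\item $y(\gamma)$ converges strongly as $\gamma\downarrow0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $0<\mu<\lambda$, $p=y(\mu)-w$, and $d=y(\lambda)-y(\mu)$. Since $-p/\mu-q\in Ay(\mu)$ and $-(p+d)/\lambda-q\in Ay(\lambda)$, monotonicity gives
\[
\|d\|^2\le(\lambda/\mu-1)\scal{d}{p}.
\]
Hence $\|d\|\le(\lambda/\mu-1)\|p\|$, so $\|p+d\|\le(\lambda/\mu)\|p\|$, which is (i). Moreover $\scal{d}{p}\ge0$, that is,
\[
\|y(\lambda)-y(\mu)\|^2\le\|y(\lambda)-w\|^2-\|y(\mu)-w\|^2.
\]
Thus $\|y(\gamma)-w\|^2$ decreases to a limit as $\gamma\downarrow0$, and the same inequality gives the Cauchy criterion for (ii).
\end{proof}

\section{Problem Formulation}\label{sec:prob}

Our setting is that of \cite[Problem~3.1]{MR}.

\begin{pro}\label{prob:main}
The operators $A,B\colon\HH\to2^{\HH}$ and their sum $A+B$ are maximally monotone, and $B$ is single valued and continuous on $\cdom A\subset\dom B$. Assuming that $\zer(A+B)\neq\varnothing$,
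\[
\text{find}\quad x\in\HH\quad\text{such that}\quad 0\in Ax+Bx.
\]
\end{pro}

With step-sizes $\gamma_n>0$, the FRB recursion \cite{MT} for this problem is
\begin{equation}\label{eq:FRB}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&v_n=Bx_n-Bx_{n-1}\\
&x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nBx_n-\gamma_{n-1}v_n).
\end{aligned}\right.
\end{equation}
Following \cite{BSCB}, we introduce the shifted iterates
\begin{equation}\label{eq:w}
w_n=x_n-\gamma_{n-1}v_n.
\end{equation}
Then $x_{n+1}=J_{\gamma_nA}(w_n-\gamma_nBx_n)$ and $w_{n+1}=x_{n+1}-\gamma_n(Bx_{n+1}-Bx_n)$. This is an FBF step from $w_n$ in which the stored value $Bx_n$ replaces $Bw_n$. The operator $B$ is never evaluated at $w_n$, which may lie outside $\cdom A$.

\section{Main Results}\label{sec:main}

We study the method of \cite[Algorithm~4.1]{MR} without any modification.

\begin{algo}\label{alg:main}
In the setting of Problem~\ref{prob:main}, fix $\gamma_{-1},\tau\in\left]0,+\infty\right[$, $\theta,\sigma\in\left]0,1\right[$, and $x_{-1},x_0\in\dom A$. Run \eqref{eq:FRB}, taking as $\gamma_n$ the first of the values $\tau,\tau\sigma,\tau\sigma^2,\dots$ for which the resulting $x_{n+1}$ and $v_{n+1}$ satisfy
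\begin{equation}\label{eq:test}
\gamma_n\|v_{n+1}\|\le\theta\big(\|x_{n+1}-x_n\|+\gamma_{n-1}\|v_n\|\big).
\end{equation}
\end{algo}

Denote the trial points by $y_n(\gamma)=J_{\gamma A}(w_n-\gamma Bx_n)\in\dom A$, so that $x_{n+1}=y_n(\gamma_n)$, and set
\begin{equation}\label{eq:ab}
a_n=\|x_{n+1}-w_n\|,\qquad b_n=\|x_n-w_n\|=\gamma_{n-1}\|v_n\|.
\end{equation}
By the definition of the resolvent, every trial point $y=y_n(\gamma)$ satisfies
\begin{equation}\label{eq:inc}
\frac{w_n-y}{\gamma}+By-Bx_n\in(A+B)y.
\end{equation}
For the \emph{accepted} step-size, \eqref{eq:inc}, \eqref{eq:test}, and the upper bound in \eqref{eq:idea} give
\begin{equation}\label{eq:acc}
\frac{w_n-w_{n+1}}{\gamma_n}\in(A+B)x_{n+1}
\qquad\text{and}\qquad
b_{n+1}\le\theta(a_n+2b_n).
\end{equation}
For a \emph{rejected} step-size $\gamma$ and $y=y_n(\gamma)$, the lower bound in \eqref{eq:idea} and the failure of \eqref{eq:test} give
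\begin{equation}\label{eq:rej}
\frac{\|y-w_n\|}{\gamma}\le\frac{\|y-x_n\|+b_n}{\gamma}<\frac{\|By-Bx_n\|}{\theta}.
\end{equation}

We first check that the algorithm is well defined.

\begin{prop}\label{prop:stop}
At each iteration of Algorithm~\ref{alg:main}, the linesearch stops after finitely many trials.
\end{prop}

\begin{proof}
Suppose that, for some $n$, \eqref{eq:rej} holds for every $\gamma=\tau\sigma^k$, and let $k\to+\infty$. By Lemma~\ref{lem:res}(ii), the trial points converge in $\cdom A$, so the right-hand term of \eqref{eq:rej} is bounded. The middle term is then bounded, which forces $b_n=0$ and $y_n(\tau\sigma^k)\to x_n$. Hence the right-hand term tends to $0$. The left-hand term is nondecreasing in $k$ by Lemma~\ref{lem:res}(i), so it vanishes for every $k$. Thus $y_n(\tau)=w_n=x_n$, and \eqref{eq:rej} reads $0<0$, a contradiction.
\end{proof}

\begin{prop}\label{prop:des}
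In Algorithm~\ref{alg:main}, let $z\in\zer(A+B)$ and set $\Phi_n=\|w_n-z\|^2+2b_n^2$. Then
\[
(\forall n\in\N)\quad \Phi_{n+1}\le\Phi_n-(1-9\theta^2)(a_n^2+2b_n^2).
\]
\end{prop}

\begin{proof}
The inclusion in \eqref{eq:acc} and the monotonicity of $A+B$ give $\scal{w_n-w_{n+1}}{x_{n+1}-z}\ge0$. By \eqref{eq:four}, this means that
\begin{equation}\label{eq:fejer}
\|w_{n+1}-z\|^2\le\|w_n-z\|^2-a_n^2+b_{n+1}^2,
\end{equation}
that is, $\Phi_{n+1}\le\Phi_n-(a_n^2+2b_n^2)+3b_{n+1}^2$. By \eqref{eq:acc} and the Cauchy--Schwarz inequality,
\[
b_{n+1}^2\le\theta^2(a_n+b_n+b_n)^2\le3\theta^2(a_n^2+2b_n^2).\qedhere
\]
\end{proof}

\begin{teo}\label{teo:main}
Let $(x_n)_{n\in\N}$ be generated by Algorithm~\ref{alg:main} with $\theta<1/3$. Assume at least one of the following:
\begin{enumerate}
\item $\liminf_{n\to+\infty}\gamma_n>0$;
\item $B$ is uniformly continuous on each weakly compact subset of $\cdom A$.
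\end{enumerate}
Then $(x_n)_{n\in\N}$ converges weakly to a solution of Problem~\ref{prob:main}.
\end{teo}

\begin{proof}
Let $z\in\zer(A+B)$. By Proposition~\ref{prop:des}, the nonnegative sequence $(\Phi_n)_{n\in\N}$ converges, $a_n\to0$, and $b_n\to0$. Hence $\|w_n-z\|$ converges, and so does $\|x_n-z\|$. By (F3), it remains to show that $\overline x\in\zer(A+B)$ whenever $x_n\weak\overline x$ along an infinite set $K\subset\N$. All limits below are taken along $K$.

Suppose that $\inf_{n\in K}\gamma_n>0$. Since $\|x_{n+1}-x_n\|\le a_n+b_n$ and $\|w_n-w_{n+1}\|\le a_n+b_{n+1}$, we have $x_{n+1}\weak\overline x$ and $(w_n-w_{n+1})/\gamma_n\to0$. Then \eqref{eq:acc} and (F2) give $\overline x\in\zer(A+B)$.

Otherwise (i) fails, so (ii) holds. After shrinking $K$, we may assume that $\gamma_n<\tau$ for all $n\in K$. Then $\lambda_n=\gamma_n/\sigma$ was rejected. By Lemma~\ref{lem:res}(i), its trial point $\widehat y_n=y_n(\lambda_n)$ satisfies
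\[
\|\widehat y_n-x_n\|\le\|\widehat y_n-w_n\|+b_n\le a_n/\sigma+b_n\to0.
\]
The set $\{\overline x\}\cup\{x_n,\widehat y_n\mid n\in K\}$ consists of two weakly convergent sequences and their limit, so it is weakly compact. It lies in $\cdom A$ by (F1). Therefore (ii) gives $B\widehat y_n-Bx_n\to0$, and \eqref{eq:rej} then gives $(w_n-\widehat y_n)/\lambda_n\to0$. Since $\widehat y_n\weak\overline x$, \eqref{eq:inc} and (F2) yield $\overline x\in\zer(A+B)$.
\end{proof}

\begin{rem}
\leavevmode
\begin{enumerate}
\item Theorem~\ref{teo:main} contains \cite[Theorem~4.5]{MR}. That result is the same statement under the condition $\theta^2+3(\theta/2)^{2/3}<1$, that is, $\theta<0.325\ldots$ This condition forces $\theta<1/3$, because for $\theta\ge1/3$
\[
\theta^2+3(\theta/2)^{2/3}\ge\tfrac19+\left(\tfrac34\right)^{1/3}>\tfrac19+\tfrac89=1.
\]
\item The proof in \cite{MR} works with the function
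\[
\|x_n-z\|^2-2\gamma_{n-1}\scal{x_n-z}{v_n}+\rho^{-2}\gamma_{n-1}^2\|v_n\|^2.
\]
It uses the monotonicity of $A$ and of $B$ separately, rearranges the cross terms, and applies two weighted Young inequalities. A third one bounds the function from below, and $\rho$ is then optimized \cite[Proposition~4.3 and Remark~4.4]{MR}. Proposition~\ref{prop:des} replaces all of these steps. We also do without the termination lemma for Tseng's linesearch and the compactness lemma for unions of segments, both of which are imported in \cite{MR}.
\end{enumerate}
\end{rem}

The constant $1/3$ cannot be improved. To see this, we use the pair of rotations with which Shehu \cite[Theorem~1]{Shehu} showed that the constant step-size bound of \cite{MT} is sharp. We only have to check that the linesearch accepts the periodic orbit found there.

\begin{example}
Let $\theta\in\left[1/3,1\right[$, identify $\HH=\mathbb R^2$ with $\mathbb C$, and let $Ax=Bx=\mathrm ix$. Take $\tau=\gamma_{-1}=1/2$, $x_{-1}=\mathrm i$, and $x_0=1$. Suppose that $\gamma_{n-1}=1/2$, $x_{n-1}=\mathrm ix_n$, and $|x_n|=1$, as is the case for $n=0$. Then $v_n=(1+\mathrm i)x_n$ and
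\[
y_n(1/2)=\frac{1/2-\mathrm i}{1+\mathrm i/2}\,x_n=-\mathrm ix_n.
\]
For this trial point, \eqref{eq:test} reads $\sqrt2/2\le\theta(\sqrt2+\sqrt2/2)$, which is true. By induction, $\gamma_n=1/2$ and $x_n=(-\mathrm i)^n$ for every $n\in\N$. The iterates do not converge, although $\zer(A+B)=\{0\}$ and both (i) and (ii) of Theorem~\ref{teo:main} hold.
\end{example}

\section{Four Operator Splitting}\label{sec:four}

The same shift also proves the extension given in \cite[Section~5]{MR}.

\begin{pro}\label{prob:four}
Let $A$ and $B$ be as in Problem~\ref{prob:main}, except that $A+B$ need not have a zero. Let $C\colon\HH\to\HH$ be $\beta$-cocoercive and let $D\colon\HH\to\HH$ be monotone and $L$-Lipschitz continuous, where $\beta,L>0$. Set $G=B+C+D$. Find a point of $\zer(A+G)$, assuming that there is one.
\end{pro}

\begin{algo}[{\cite[Algorithm~5.2]{MR}}]\label{alg:four}
In the setting of Problem~\ref{prob:four}, with parameters and starting points as in Algorithm~\ref{alg:main}, iterate
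\[
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&v_n=(B+D)x_n-(B+D)x_{n-1}\\
&x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nGx_n-\gamma_{n-1}v_n),
\end{aligned}\right.
\]
where $\gamma_n$ is the first of the values $\tau,\tau\sigma,\tau\sigma^2,\dots$ for which
\begin{equation}\label{eq:test4}
\gamma_n\|v_{n+1}\|\le(\theta+\gamma_nL)\|x_{n+1}-x_n\|+\theta\gamma_{n-1}\|v_n\|.
\end{equation}
\end{algo}

\begin{teo}\label{teo:four}
Algorithm~\ref{alg:four} is well defined. Set $\eta=(\theta+\tau L)/(1-\theta)$, and suppose that
\begin{equation}\label{eq:cond4}
2\eta+\frac{\tau}{2\beta}<1
\end{equation}
and that \textnormal{(i)} or \textnormal{(ii)} of Theorem~\ref{teo:main} holds. Then $(x_n)_{n\in\N}$ converges weakly to a solution of Problem~\ref{prob:four}.
\end{teo}

\begin{proof}
Keep the definitions \eqref{eq:w} and \eqref{eq:ab}, and set $y_n(\gamma)=J_{\gamma A}(w_n-\gamma Gx_n)$ and $s_n=\|x_{n+1}-x_n\|$. Since $D$ is $L$-Lipschitz continuous, a step-size rejected by \eqref{eq:test4} still satisfies \eqref{eq:rej}. The proof of Proposition~\ref{prop:stop} uses only \eqref{eq:rej}, Lemma~\ref{lem:res}, and the continuity of $B$, so the linesearch stops.

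Let $z\in\zer(A+G)$. We have $(w_n-w_{n+1})/\gamma_n-Cx_n\in(A+B+D)x_{n+1}$ and $-Cz\in(A+B+D)z$. By monotonicity and cocoercivity,
\begin{align*}
\scal{w_n-w_{n+1}}{x_{n+1}-z}&\ge\gamma_n\scal{Cx_n-Cz}{x_{n+1}-z}\\
&\ge\gamma_n\big(\beta\|Cx_n-Cz\|^2-s_n\|Cx_n-Cz\|\big)\ge-\frac{\tau}{4\beta}s_n^2.
\end{align*}
Moreover, $a_n^2\ge(s_n-b_n)^2\ge(1-\eta)s_n^2+(1-1/\eta)b_n^2$. Hence \eqref{eq:four} gives
\begin{equation}\label{eq:fejer4}
\|w_{n+1}-z\|^2-b_{n+1}^2\le\|w_n-z\|^2+\Big(\frac1\eta-1\Big)b_n^2-\Big(1-\eta-\frac{\tau}{2\beta}\Big)s_n^2.
\end{equation}
On the other hand, \eqref{eq:test4} and $\gamma_n\le\tau$ give
\begin{equation}\label{eq:acc4}
b_{n+1}\le(1-\theta)\eta s_n+\theta b_n.
\end{equation}
Set $c=1/((1-\theta)\eta)$, so that $c>2$ by \eqref{eq:cond4}. By convexity of the square, \eqref{eq:acc4} implies $cb_{n+1}^2\le\eta s_n^2+(c-1/\eta)b_n^2$. Adding this to \eqref{eq:fejer4}, we obtain
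\[
\|w_{n+1}-z\|^2+(c-1)b_{n+1}^2\le\|w_n-z\|^2+(c-1)b_n^2-\Big(1-2\eta-\frac{\tau}{2\beta}\Big)s_n^2.
\]
Thus $\|w_n-z\|^2+(c-1)b_n^2$ converges, $(b_n)_{n\in\N}$ is bounded, and $s_n\to0$. Taking upper limits in \eqref{eq:acc4} gives $b_n\to0$. Consequently $a_n\le s_n+b_n\to0$, and $\|x_n-z\|$ converges.

The operator $A+G$ is maximally monotone, because $A+B$ is and $C+D$ is monotone and continuous on $\HH$ \cite[Corollaries~20.28 and~25.5]{BC}. The inclusions in \eqref{eq:acc} and \eqref{eq:inc} hold for $A+G$ once we add to their left-hand sides $Cx_{n+1}-Cx_n$ and $(C+D)y-(C+D)x_n$, respectively. The two cases in the proof of Theorem~\ref{teo:main} give $x_{n+1}-x_n\to0$ and $\widehat y_n-x_n\to0$, respectively, so these added terms tend to $0$ by Lipschitz continuity. That argument therefore places every weak sequential cluster point in $\zer(A+G)$, and (F3) completes the proof.
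\end{proof}

\begin{rem}
Theorem~\ref{teo:four} contains \cite[Theorem~5.4]{MR}. In place of \eqref{eq:cond4}, that result assumes that, for some $\kappa,\rho>0$ and $\varepsilon\ge\tau/(2\beta)$,
\[
\kappa^2+\frac{\theta+L}{\rho^2}\big(\theta(1+\rho^2)+L\tau^2\big)+\varepsilon<1
\quad\text{and}\quad
\frac{\rho^2}{\kappa^2}+\theta(\theta+L)\Big(1+\frac1{\rho^2}\Big)<1.
\]
Adding $\eta^2/\rho^2$ times the second inequality to the first gives
\[
\kappa^2+\frac{\eta^2}{\kappa^2}+\varepsilon+\frac{R-\eta^2}{\rho^2}<1,
\quad\text{where}\quad
R=(\theta+L)\Big(\theta(1+\rho^2)\Big(1+\frac{\eta^2}{\rho^2}\Big)+L\tau^2\Big).
\]
Two applications of the Cauchy--Schwarz inequality yield
\[
R\ge(\theta+L)\big(\theta(1+\eta)^2+L\tau^2\big)\ge\big(\theta(1+\eta)+L\tau\big)^2=\eta^2.
\]
Since $\kappa^2+\eta^2/\kappa^2\ge2\eta$, condition \eqref{eq:cond4} follows.
\end{rem}

\section{Conclusion}\label{sec:con}

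In terms of the shifted iterates, the linesearch of Mu\~noz Garc\'ia and Rold\'an is a relative error test governed by the triangle inequality. This gives a Lyapunov function that is a sum of two squares, and a short proof of their convergence theorem from textbook facts. The proof also determines the admissible parameters exactly: the theorem holds for every $\theta<1/3$ and fails for every $\theta\in\left[1/3,1\right[$.

\end{document}
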